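# Softmax Transformers Have No Spurious Minima In Context: A Sharp Dimension Threshold for the Attention Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Suzuki showed that a wide MLP followed by linear attention has a benign pretraining landscape, provided that the tasks are linear in a shared feature map and the attention matrix is optimized out. We show that benignity is a much more general property of in-context learning. We study softmax Transformers of any depth which retain their input tokens and have a wide MLP on each side of their last attention head. For infinite prompts and any task distribution whose Hausdorff dimension is smaller than the head dimension, the loss has negative curvature at every point that is not Bayes-optimal. The tasks may be nonlinear and noisy, the loss may be squared error or cross-entropy, and no layer is optimized out. The threshold is sharp, since spurious local minima appear when the two dimensions are equal. For finite prompts and arbitrary task classes, we bound the error of second-order stationary points by the metric entropy of the class. We also prove that the limit of randomly initialized mean-field gradient flow, when it exists, almost surely enjoys these guarantees. The main tool is an inequality between the prediction error and the volume occupied by the attention outputs.

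## 1 Introduction

A Transformer pretrained on prompts from many tasks can solve a new task from examples alone (Garg et al., 2022). This ability is called in-context learning (ICL). Its statistical side is increasingly well understood: Transformers can represent very general in-context algorithms, and global minimizers of the pretraining loss can be minimax optimal. It is much less clear why local search on a nonconvex loss should find such minimizers.

Kim and Suzuki (2024) gave a geometric explanation. For a mean-field MLP followed by one linear attention layer, they proved that every suboptimal critical point is a saddle. Their proof is a matrix computation. It needs linear attention, tasks that are linear in finitely many common features, and an attention matrix that is always at its optimum. Without the last condition their model does have spurious minima (Remark 3.4). They ask about tasks that depend nonlinearly on the features and about deeper models. This leads to the following question.

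> *Is the benign landscape an accident of linearity, or a general property of learning in context?*

We show that it is general, once the attention layer is followed by an MLP as it is in practice. Our contributions are as follows.

- For infinite prompts, if the last head has dimension $m$ and the tasks form a set of dimension less than $m$, then every suboptimal point has negative curvature (Theorem 3.1). This holds for every value of the keys, the queries and the lower layers.
- For $k$-dimensional tasks and $m=k$, spurious local minima exist. For labels that do not come from an ICL problem, they can exist for every $m$ (Proposition 3.3).
- For finite prompts and any task class, second-order stationary points have error controlled by metric entropy (Theorem 4.1). The negative curvature is uniform on bounded sets and survives at finite width (Proposition 4.3).
- Joint mean-field gradient flow almost surely does not converge to a point of negative curvature. Neither timescale separation nor birth-death is needed (Theorem 5.1).

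The main results concern the landscape. As in Chizat and Bach (2018) and Kim and Suzuki (2024), the dynamical result identifies the limit of training and does not prove that a limit exists. All proofs are in Appendices A–D.

### 1.1 Related Works

**In-context learning.** Training guarantees are available for specific task families, such as linear regression (Zhang et al., 2024; Huang et al., 2024; Boursier and Boyer, 2025) and single-index models (Oko et al., 2024). Results for general task classes concern approximation or sample complexity (Kim et al., 2024; Furuya et al., 2025; Shi et al., 2026), and do not address local minima.

**Mean-field dynamics.** Chizat and Bach (2018) and Petit et al. (2026) treat losses that are convex in the parameter distribution. Gao et al. (2024) and Barboni et al. (2026) study Transformers with infinitely many layers and heads. The latter prove convergence on a finite dataset from small initial loss, given an injective tangent kernel. We work with the population loss and a head of fixed dimension, and must handle the points where distinct tasks have the same representation. Yamamoto et al. (2025) give a perturbed flow that converges globally on strictly benign objectives, and ask for methods of establishing benignity.

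**Landscape analyses.** Wide networks on finite datasets have been studied under rank conditions (Nguyen and Hein, 2017). Two other ideas are closer to ours. Rank-deficient second-order points of a low-rank factorization are optimal (Journée et al., 2010), and zero volume will be our nonlinear substitute for rank deficiency. Principal curves are saddles of the reconstruction error (Duchamp and Stuetzle, 1996; Gerber, 2021), which is also an instability of an encoder-decoder pair.

**Geometric measure theory.** Singular measures carry uniformly small vector fields with large divergence (Alberti et al., 2025; De Masi and Marchese, 2026). We use an elementary quantitative form of this fact. Our dimension threshold is also the one above which a generic projection is almost surely injective (Barański et al., 2020). Critical points need not be generic, however, and Proposition 3.3(ii) shows that generic injectivity does not exclude spurious minima.

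## 2 In-Context Learning of General Tasks

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The space $\mathcal P(\mathcal U)$ of probability measures on a compact set $\mathcal U$ carries the Wasserstein distance $W_1$. Hausdorff measure $\mathcal H^m$ and covering numbers of sets of tasks refer to this distance.

### 2.1 Setup: Tasks and Prompts

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{d_y}$ be compact, with $|y|\le1$ on $\mathcal Y$, and let $\mathcal U=\mathcal X\times\mathcal Y$. A *task* is a law $P\in\mathcal P(\mathcal U)$ whose input marginal is a fixed distribution $\mathcal D_X$. Its regression function is $f_P(x)=\mathbb E_P[y\mid x]$.

To generate a prompt, draw $P\sim\mathcal D_T$. Then draw the examples $u_1,\dots,u_n$ and the query pair $(x_\star,y_\star)$ independently from $P$. The model sees $x_\star$ and the empirical law $\widehat P$ of the examples. For $n=\infty$ we set $\widehat P=P$.

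Let $A:\mathbb R^{d_y}\to\mathbb R$ be smooth with $0\preceq\nabla^2A\preceq I$. The pretraining loss and the prediction error of an output $\widehat y$ are
$$
\mathcal L=\mathbb E\big[A(\widehat y)-\widehat y^\top y_\star\big],\qquad
\mathcal E=\mathbb E|r|^2,\qquad r=\nabla A(\widehat y)-f_P(x_\star).
$$
Squared error corresponds to $A=\frac12|\cdot|^2$, and cross-entropy to log-sum-exp with one-hot labels. By convexity, $\mathcal E=0$ means that $\mathcal L$ is minimal among all predictors, including those that know the task.

### 2.2 Deep Softmax Transformer

**Lower blocks.** The initial state of a token $u$ consists of $u$ and constant coordinates. The query is the token $(x_\star,0)$, marked by a flag. Finitely many blocks then update the states by
$$
e^{l+1}(u)=T_l\Big(e^l(u),\int F_l\big(e^l(u),e^l(u')\big)\,\widehat P(\mathrm du')\Big). \tag{1}
$$
Here $F_l$ and $T_l$ are smooth, and the second argument of $T_l$ ranges over an open convex set containing the values of $F_l$. This covers multi-head softmax attention, MLPs, residual connections and regularized layer normalization. We denote the final states by $e(u)$ and $e_\star$.

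**Last head.** Given smooth query and key maps, write $q=q(e_\star)$ and $\kappa=\kappa(e(u))$. The attention average of a function $\phi$ of the state is
$$
\langle\phi\rangle=\frac1Z\int \exp(q^\top\kappa)\,\phi(e(u))\,\widehat P(\mathrm du),\qquad Z=\int \exp(q^\top\kappa)\,\widehat P(\mathrm du).
$$

**MLP layers.** A value MLP $h$ and a readout MLP $g$ produce
$$
z=z(\widehat P,x_\star)=\langle h\rangle\in\mathbb R^m,\qquad \widehat y=g(e_\star,z),
$$
where
$$
h(e)=\int a\,\sigma_w(e)\,\mu(\mathrm da,\mathrm dw),\qquad
g(e,z)=Uz+\int a\,\sigma_w(e,z)\,\nu(\mathrm da,\mathrm dw).
$$
We call $m$ the head dimension. All weights other than $\mu,\nu$ form a finite-dimensional vector $\vartheta$, on which the model depends smoothly.

**Assumption 1.** The lower blocks do not overwrite the coordinates that hold the token $(x,y)$.

**Assumption 2.** The neuron $\sigma_w(v)$ is smooth in $(w,v)$, and finite sums of neurons are dense in $C^2$ on compact sets. The networks $h,g$ are $C^2$.

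The density condition holds for every smooth nonpolynomial activation with a bias (Pinkus, 1999). Apart from Assumption 1, the model departs from a standard Transformer in two ways. The value matrix of the last head is merged into the output layer of its own MLP, and the output of this head is concatenated to the residual stream. Other heads of the same layer can be counted as a lower block.

**Lemma 2.1.** *There is a constant $L$ such that*
$$
|z(P,x)-z(P',x')|\le L\big(W_1(P,P')+|x-x'|\big)
$$
*for all $P,P'\in\mathcal P(\mathcal U)$ and $x,x'\in\mathcal X$. For $n\geq2$, with probability at least $1-1/n$,*
$$
|z(\widehat P,x_\star)-z(P,x_\star)|\le L\sqrt{\log n/n}.
$$
*The constant depends only on the depth and on bounds and Lipschitz constants of the layers up to $z$.*

### 2.3 The Second Variation

Let $\phi,\psi$ be finite sums of neurons. The second derivative of $\mathcal L$ along the line $(h+s\phi,\,g+s\psi)$ at $s=0$ is
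$$
Q(\phi,\psi)=\mathbb E\Big[\dot y^\top\nabla^2A(\widehat y)\,\dot y+2\,r^\top D_z\psi\,\langle\phi\rangle+r^\top D_z^2g\big[\langle\phi\rangle,\langle\phi\rangle\big]\Big], \tag{2}
$$
where $\dot y=\psi+D_zg\,\langle\phi\rangle$. We call a model **stable** if $Q(\phi,\psi)\ge0$ for all such pairs.

These lines are mixture paths $(1-s)\mu+s\bar\mu$ of the kind used by Kim and Suzuki (2024). Indeed, let $\bar\mu$ be the equal mixture of $\mu$ and a discrete law representing $\phi$, with all output weights doubled, and do the same for $\nu$. Both signs of $(\phi,\psi)$ are available, so every local minimum is stable.

## 3 Benign Softmax Landscape

### 3.1 No Spurious Local Minima

**Theorem 3.1 (benign landscape).** *Let $n=\infty$, and suppose that $\mathcal D_T$ is concentrated on a Borel set of $\mathcal H^m$-measure zero. Then at every model with $\mathcal E>0$ there are finite networks $\phi,\psi$ with $Q(\phi,\psi)<0$. In particular, every local minimum is Bayes-optimal, and every suboptimal critical point is a strict saddle.*

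The hypothesis holds whenever the tasks depend in a Lipschitz way on $k<m$ parameters. Examples are regression or classification over $k$ unknown features, teacher networks with $k$ task-dependent weights, and countable mixtures of such families. For a countable set of tasks, $m=1$ is enough. We assume no rank condition, no identifiability and no lower bound on a feature covariance.

### 3.2 A Volume Inequality

We deduce Theorem 3.1 from an inequality that holds at every prompt length. A *linear smoother* is a predictor
$$
\widehat f=\int\Phi(x_\star,u)\,\widehat P(\mathrm du),\qquad \Phi(x,u)=\sum_{l=1}^J\chi_l(x)\,t_l(u),
$$
with square-integrable factors $\chi_l:\mathcal X\to\mathbb R^{d_y}$ and $t_l:\mathcal U\to\mathbb R$. Its error and its size are
$$
\mathcal E(\Phi)=\mathbb E|\widehat f-f_P(x_\star)|^2,\qquad
\|\Phi\|^2=\Big(\sum_l\mathbb E|\chi_l(x_\star)|^2\Big)\Big(\sum_l\mathbb E\,t_l(u_1)^2\Big).
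$$
Write $\bar g=\nabla A\circ g$. The states lie in a compact set, so every model has finite constants $\Lambda\geq0$ and $B\ge1$ such that, on all prompts,
$$
|q|^2,\ |\kappa|^2\le\Lambda,\qquad |\bar g|,\ \|D_zg\|_F,\ |\Delta_zg|\le B.
$$

**Theorem 3.2 (volume inequality).** *Let $\mathcal K\subset\mathcal P(\mathcal U)$ be nonempty and compact, let $\rho>0$, and put $S_x=\{z(P,x):P\in\mathcal K\}$. Suppose that for every $x$ the $4\rho$-neighborhood of $S_x$ has at most the volume of a ball of radius $R$ in $\mathbb R^m$. Let $\zeta$ be the probability that $\operatorname{dist}(z,S_{x_\star})>\rho$. If the model is stable, then for every linear smoother,*
$$
\mathcal E\le e^{2\Lambda}\mathcal E(\Phi)+10\,e^{3\Lambda}B^2(1+\|\Phi\|)\,R+4B^2\zeta. \tag{3}
$$

The proof combines three observations.

1. A set of small volume carries a uniformly small vector field of divergence one. Adding its coordinates to the readout barely changes the predictions, but makes them sensitive to a displacement of $z$.
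2. In an ICL problem the target is nearly a linear statistic of the context. A change of the values can therefore displace $z$ by the missing signal.
3. The softmax weights can be undone, because $\exp(-q^\top\kappa)$ is a sum of products of a function of the query and a function of the key.

Summed over a family of such perturbations, the middle term of (2) gives a negative multiple of the error, and the other terms are $O(R)$.

### 3.3 Sharpness

**Proposition 3.3.** *Consider the squared loss and a model without lower blocks.*

*(i) For every $k\ge1$ there is a task distribution supported on two $k$-dimensional balls with the following property. For $m=k$ and $n=\infty$ we have $\inf\mathcal E=0$, but $\mathcal L$ has a local minimum in all parameters with $\mathcal E>0$. It remains a local minimum when the readout is optimized over all measurable functions.*

*(ii) Replace the ICL data by $n\ge5$ independent uniform signs $y_i$ with label $y_\star=y_1\cdots y_n$, and fix uniform attention. For every $m$, the loss has a spurious local minimum in $(h,g)$ for the $C^n$ topology, although $y_\star$ is a function of $z$ for generic $h$.*

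Thus $m=k+1$ is the exact head dimension from which the landscape is benign for all $k$-dimensional task families. In part (ii) the attention outputs form a finite set, so small volume alone is not enough. The structure of ICL is needed as well.

**Remark 3.4.** The joint landscape in Kim and Suzuki (2024), which has no readout MLP, is not benign. With true features $f^\circ$ and $\Sigma=\mathbb E[f^\circ h^\top]$, their loss exceeds that of the zero predictor by $-\operatorname{tr}(\Sigma W\Sigma^\top)+\frac12\mathbb E|\Sigma Wh|^2$. This is nonnegative when $W+W^\top\preceq0$, so $(h,W)=(0,-I)$ is a spurious local minimum. Their theorem avoids this point by optimizing $W$ out.

## 4 Finite Prompts and Finite Width

### 4.1 Arbitrary Task Classes

Let $\mathcal N(\delta)$ be the covering number of the support of $\mathcal D_T$ at radius $\delta$.

**Theorem 4.1.** *For every task distribution, every $m\ge1$, $n\ge2$, $\delta\ge\sqrt{\log n/n}$ and every linear smoother, a stable model satisfies*
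$$
\mathcal E\le e^{2\Lambda}\mathcal E(\Phi)+80\,e^{3\Lambda}B^2L\,(1+\|\Phi\|)\,\delta\,\mathcal N(\delta)^{1/m}+\frac{4B^2}n.
$$

Since $\mathcal P(\mathcal U)$ is compact, $\mathcal N(\delta)$ is always finite. For fixed $\Lambda,B,L$, the optimized bound therefore tends to zero as $m,n\to\infty$, whatever the task distribution.

In (i) and (ii) below the labels are scalar, $y=f(x)+\varepsilon$, and the noise is independent and centered with a fixed law. The symbol $\lesssim$ hides dependence on $\Lambda,B,L$, and in (ii) also on $k$.

**Corollary 4.2.** *Every stable model satisfies the following.*

*(i) If $f=v^\top f^\circ$ for a common feature map $f^\circ\in C(\mathcal X,\mathbb R^k)$ and $m>k$, then*
$$\mathcal E\lesssim k\,(\log n/n)^{(1-k/m)/2}.$$

*(ii) If $f=G\circ f^\circ$ for a common map $f^\circ\in C(\mathcal X,[0,1]^k)$ and a task-dependent 1-Lipschitz function $G$ with $|G|\le1$, then*
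$$\mathcal E\lesssim\max\big\{m^{-1/k},\sqrt{\log n/n}\big\}^{2/(k+2)}.$$

*(iii) If the vocabulary $\mathcal U$ is finite and $n<\infty$, then $\mathcal E\le e^{2\Lambda}|\mathcal X|/n$ for every task distribution and every $m\ge1$.*

Part (ii) covers an infinite-dimensional class of tasks that are nonlinear in the features. Its exponent depends on the number of features and not on the input dimension. Part (iii) needs no bound on either MLP.

### 4.2 From Infinite to Finite Width

Call a family of models *bounded* if $\vartheta$ ranges over a compact set and $h,g$ are uniformly bounded in $C^2$ on fixed balls containing their inputs.

**Proposition 4.3 (uniform strict saddles).** *Let $\mathcal D_T$ be as in Theorem 3.1. Fix a bounded family and $\epsilon>0$. There exist $n_0$, $\lambda>0$ and finitely many open balls of hidden weights for each MLP with the following property. Suppose that $n\ge n_0$, that a model in the family has $\mathcal E\ge\epsilon$, and that each ball contains at least a fraction $\gamma>0$ of the neurons of its MLP. Then some perturbation of the output weights, of unit norm in $L^2(\mu)\times L^2(\nu)$, has second derivative at most $-\gamma\lambda$.*

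The measures $\mu,\nu$ may be discrete, so this is a statement about the ordinary Hessian of a finite network. Its constants do not depend on the width.

## 5 Mean-field Dynamics Avoids Unstable Models

We now train all layers together. Label the neurons of the two MLPs by points $\omega=(a,w)$, where $|a|\le1$ and $w$ is arbitrary. Let $\Omega$ be the disjoint union of the two label sets, and let $\pi$ restrict to a probability measure of full support on each.

A state $X$ consists of $\vartheta$ and a bounded continuous displacement of the neurons. The neuron labeled $\omega$ has weights $\theta=\omega+X(\omega)$, and $\mu,\nu$ are the resulting images of $\pi$. States form a Banach space $\mathcal B$ under the supremum norm, which is contained in the Hilbert space $\mathsf H=\mathbb R^{\dim\vartheta}\times L^2(\pi)$. The dynamics is
$$
\dot\vartheta=-\nabla_\vartheta\mathcal L,\qquad
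\dot\theta=-\nabla_\theta\frac{\delta\mathcal L}{\delta\mu}(\theta)\ \ \text{(value neurons)},\qquad
\dot\theta=-\nabla_\theta\frac{\delta\mathcal L}{\delta\nu}(\theta)\ \ \text{(readout neurons)}. \tag{4}
$$
This is Wasserstein gradient flow, written for the particles.

**Assumption 3.** The neuron $\sigma_w(v)$ and each of its derivatives in $(w,v)$ are bounded uniformly in $w$, for $v$ in bounded sets.

An example is the sigmoid with softly normalized weights, $\sigma(w_0+\widetilde w^\top v)$ with $\widetilde w=w_1/\sqrt{1+|w_1|^2}$. It also satisfies Assumption 2, since differentiating at $\widetilde w=0$ produces every monomial in $v$.

We initialize at $X_0=\bar X+\sum_j\gamma_jY_j$, with $\bar X\in\mathcal B$ arbitrary and $\gamma_j$ independent standard Gaussians. We require that $\sum_j\|Y_j\|_{\mathcal B}<\infty$ and that the $Y_j$ have dense span in $\mathsf H$. The random part may be arbitrarily small.

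**Theorem 5.1.** *Almost surely, if the solution of (4) converges in $\mathcal B$ as $t\to\infty$, then its limit is stable. The limit therefore satisfies Theorem 4.1, and it is Bayes-optimal under the hypotheses of Theorem 3.1.*

Kim and Suzuki (2024) use birth-death to keep enough neurons available near a saddle. Here this follows from topology, in the spirit of Chizat and Bach (2018). The rest of the proof adapts the strategy of Lee et al. (2019).

## 6 Conclusion

The benign attention landscape does not depend on linear attention, linear tasks, shallow models or timescale separation. It follows from two facts: the representations of the tasks occupy little volume, and the target is a linear statistic of the context. For infinite prompts this gives an exact theorem with a sharp threshold.

Three limitations remain. For continuous tokens, the finite-prompt bounds depend on the size of the weights. The curvature in Proposition 4.3 is not explicit, so we obtain no running time. Theorem 5.1 assumes convergence, uniformly over the neurons.

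## A Preliminaries

**Proof of Lemma 2.1.** Treat the last head as one more block of the form (1). By induction, all states lie in a ball, and all averages lie in a compact convex subset of the domain of $T_l$. The maps $F_l,T_l$ are bounded and Lipschitz on these sets. Hence $u\mapsto e^l(u;P)$ is Lipschitz uniformly in $P$, which gives the dependence on $x$.

Let $D_l$ be the supremum of $|e^l(u;P')-e^l(u;P)|$ as $u$ ranges over the query and the support of $P'$. Then $D_0=0$, and with the supremum over the same set,
$$
D_{l+1}\le CD_l+C\sup_u\Big|\int F_l\big(e^l(u;P),e^l(u';P)\big)\,(P'-P)(\mathrm du')\Big|.
$$
The integral is at most $CW_1(P,P')$, which proves the first claim.

Now take $P'=\widehat P$, and condition on $P$ and on one of the $n+1$ tokens $u$. Up to a term $O(1/n)$, the integral is an average of independent, centered, bounded vectors. Its expected norm is $O(n^{-1/2})$. By McDiarmid's inequality and a union bound over tokens and layers, all these integrals are at most $C\sqrt{\log n/n}$ with probability at least $1-1/n$. ∎

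A *test pair* consists of a continuous function $\phi$ of the context state and a continuous function $\psi$ of $(e_\star,z)$ with continuous $D_z\psi$. Its norm is $\sup|\phi|+\sup|\psi|+\sup\|D_z\psi\|_F$. The suprema run over a compact set containing the states and over $z$ in a ball containing the values of $h$.

**Lemma A.1.** *Formula (2) defines a bounded quadratic form on test pairs, and finite networks are dense among test pairs. Hence a stable model has $Q\ge0$ on all test pairs.*

*Proof.* Boundedness is immediate from (2). A smooth partition of unity in $e$, followed by mollification in $z$, approximates any test pair by a smooth one. Assumption 2 then applies. ∎

**Lemma A.2.** *Let $\varphi_1,\dots,\varphi_J$ be orthonormal in $L^2(\mathcal D_X)$, and let $\Pi_J$ be the projection onto their span. The smoother $\Phi(x_\star,(x,y))=\sum_l\varphi_l(x_\star)\varphi_l(x)\,y$ satisfies*
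$$
\mathcal E(\Phi)\le\mathbb E\|f_P-\Pi_Jf_P\|_{L^2}^2+J/n,\qquad \|\Phi\|\le\sqrt{d_y}\,J.
$$
*Along an orthonormal basis, the first term tends to zero.*

*Proof.* Each empirical coefficient $\int\varphi_l(x)y\,\mathrm d\widehat P$ is unbiased and has total variance at most $1/n$. This gives the first bound. Splitting $y$ into coordinates gives the second. The last claim follows from dominated convergence, since $\|f_P\|_{L^2}\le1$. ∎

## B Proofs for Section 3

### B.1 A Small Field with Unit Divergence

**Lemma B.1.** *In the setting of Theorem 3.2 there is a field $V:\mathcal X\times\mathbb R^m\to\mathbb R^m$ such that*
$$
|V|\le R,\qquad 0\le\operatorname{div}_zV\le1,\qquad \operatorname{div}_zV(x,z)=1\ \text{ if }\operatorname{dist}(z,S_x)\le\rho.
$$
*Both $V$ and $D_zV$ are bounded and Lipschitz, with constants depending only on $m,\rho,R,L$.*

*Proof.* Let $\beta_0(x,z)=\min\{1,(3-\operatorname{dist}(z,S_x)/\rho)_+\}$, which is Lipschitz by Lemma 2.1. Let $\beta$ be its convolution in $z$ with a smooth probability density supported in the ball of radius $\rho$. Then $0\le\beta\le1$. Moreover, $\beta=1$ within distance $\rho$ of $S_x$, and $\beta=0$ beyond distance $4\rho$.

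Let $v_m$ be the volume of the unit ball. The field $\Gamma(z)=z/(mv_m|z|^m)$ satisfies $\operatorname{div}\Gamma=\delta_0$. Put $V(x,\cdot)=\Gamma*\beta(x,\cdot)$, so that $\operatorname{div}_zV=\beta$. Since $|\Gamma|$ is radially nonincreasing, its integral over a set of given volume is largest for a centered ball. Thus
$$
|V|\le\int_{|z|\le R}|\Gamma(z)|\,\mathrm dz=R.
$$
The same estimate, applied to the $z$-derivatives of $\beta$ and to their differences in $x$, gives the regularity. ∎

### B.2 Proof of Theorem 3.2

The query is independent of $\widehat P$, so $\mathcal E(\Phi)$ and $\|\Phi\|$ are continuous under $L^2$ convergence of the factors. We may therefore take the factors to be continuous. After rescaling them we may also assume
$$\sum_l\mathbb E|\chi_l|^2=\sum_l\mathbb E\,t_l^2=\|\Phi\|.$$
Put $K=1+\|\Phi\|$. Let $V$ be the field of Lemma B.1 and let $\beta=\operatorname{div}_zV$, both evaluated at $(x_\star,z)$.

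**Step 1: undoing the softmax.** Add the factors $\chi_0=-\bar g(e_\star,z)$ and $t_0=1$. For a multi-index $\alpha$ and $0\le l\le J$, write $i=(\alpha,l)$ and define
$$
\eta_i(e_\star,z)=\frac{(-q)^\alpha}{\sqrt{\alpha!}}\,\chi_l,\qquad
\xi_i(e(u))=\frac{\kappa^\alpha}{\sqrt{\alpha!}}\,t_l(u).
$$
These are functions of the states by Assumption 1. The expansion of $\exp(-q^\top\kappa)$ gives
$$
\sum_i\eta_i\langle\xi_i\rangle=\frac{\widehat f-\bar g}{Z},\qquad
\sum_iD_z\eta_i\,\langle\xi_i\rangle=-\frac{D_z\bar g}{Z}. \tag{5}
$$
We have $e^{-\Lambda}\le Z\le e^\Lambda$, and the attention weights have density at most $e^{2\Lambda}$ with respect to $\widehat P$. Using $\sum_\alpha v^{2\alpha}/\alpha!=e^{|v|^2}$ and $\langle\xi_i\rangle^2\le\langle\xi_i^2\rangle$, we obtain
$$
\mathbb E\sum_i|\eta_i|^2\le e^\Lambda B^2K,\qquad
\mathbb E\sum_i\langle\xi_i\rangle^2\le e^{3\Lambda}K. \tag{6}
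$$
All series in this proof converge absolutely and uniformly, because $q$ and $\kappa$ are bounded.

**Step 2: the test pairs.** Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis, set $\tau^2=Re^{-\Lambda}$, and define
$$
\phi_{ij}=\tau\,\xi_i\,\mathbf e_j,\qquad \psi_{ij}=\tau^{-1}\eta_i\,V_j.
$$
We sum the three terms of (2) over $i$ and $j$, using $|r|\le2B$.

For the pair $(i,j)$ we have $\dot y=\tau^{-1}\eta_iV_j+\tau\langle\xi_i\rangle\,\partial_{z_j}g$. Since $\nabla^2A\preceq I$, the first and third terms together contribute at most
$$
\mathbb E\Big[\frac{2|V|^2}{\tau^2}\sum_i|\eta_i|^2+\tau^2\big(2\|D_zg\|_F^2+r^\top\Delta_zg\big)\sum_i\langle\xi_i\rangle^2\Big]\le6\,e^{2\Lambda}B^2KR,
$$
where we used (6).

For the middle term, note that $\sum_j\partial_{z_j}(\eta_iV_j)=\beta\eta_i+D_z\eta_i\,V$. By (5), its sum equals
$$
2\,\mathbb E\Big[\frac\beta Z\,r^\top(\widehat f-\bar g)\Big]-2\,\mathbb E\Big[\frac1Z\,r^\top D_z\bar g\,V\Big].
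$$
The second part is at most $4e^\Lambda B^2R$, because $\|D_z\bar g\|_F\le\|D_zg\|_F\le B$. For the first part, write $f=f_P(x_\star)$. Then
$$
2r^\top(\widehat f-\bar g)=2r^\top(\widehat f-f)-2|r|^2\le|\widehat f-f|^2-|r|^2.
$$
Since $0\le\beta\le1$, and $\beta=1$ outside an event of probability $\zeta$, the first part is at most $e^\Lambda\mathcal E(\Phi)-e^{-\Lambda}(\mathcal E-4B^2\zeta)$.

**Step 3: conclusion.** For every model, stable or not, we have shown that
$$
\sum_{i,j}Q(\phi_{ij},\psi_{ij})\le e^\Lambda\mathcal E(\Phi)+10\,e^{2\Lambda}B^2KR-e^{-\Lambda}(\mathcal E-4B^2\zeta). \tag{7}
$$
At a stable model the left side is nonnegative by Lemma A.1. Rearranging gives (3). ∎

### B.3 Proof of Theorem 3.1

Suppose that the model is stable, and fix $\epsilon>0$. By inner regularity there is a compact set $\mathcal K$ with $\mathcal H^m(\mathcal K)=0$ and $\mathcal D_T(\mathcal K)\ge1-\epsilon$. By compactness, it is covered by finitely many balls whose radii satisfy $\sum_i\delta_i^m\le\epsilon^m$.

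By Lemma 2.1, for every $x$ the $4\rho$-neighborhood of $S_x$ has volume at most $v_m\sum_i(L\delta_i+4\rho)^m$. For small $\rho$ we may therefore take $R=2L\epsilon$. Since $\widehat P=P$, we also have $\zeta\le\epsilon$.

Letting $\epsilon\to0$ in (3) gives $\mathcal E\le e^{2\Lambda}\mathcal E(\Phi)$ for every $\Phi$. By Lemma A.2 with $n=\infty$, the infimum of the right side is zero. Hence every stable model has $\mathcal E=0$, which is the contrapositive of the claim. ∎

### B.4 Proof of Proposition 3.3

**(i)** Let $\mathcal X$ be a point. Let $\mathcal Y$ be the vertex set of a simplex in the unit ball of $\mathbb R^{k+1}$, with the origin in its interior. A task is then an affine function of its mean $f$. Take
$$f=(t,\beta s),$$
where $s$ is a uniform sign and $t\in\mathbb R^k$ is independent of $s$ with density $\varphi^2$. Here $\varphi\ge0$ is smooth and supported in a small ball, and $\beta>0$ is a small constant chosen below.

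Because $\mathcal Y$ is finite, Assumption 2 allows $h$ to take arbitrary values on it. With uniform attention, $z$ can thus be any affine function of $f$. The choice $z=t+2s\mathbf e_1$ is injective on the compact task set, so $\inf\mathcal E=0$. Our candidate point has uniform attention, $z=t$ and $g(z)=(z,0)$. Its error is $\beta^2$.

For arbitrary parameters, $z$ is a ratio of affine functions of $f$. In homogeneous coordinates,
$$[z:1]=[M(t,1)+s\,b],$$
where the matrix $M$ and the vector $b$ depend continuously on the values and the logits. At the candidate point, $(M,b)=(I,0)$. Nearby, write $M^{-1}b=(v,\gamma)\in\mathbb R^k\times\mathbb R$ and $\eta=|(v,\gamma)|$. Then $z$ is a function of
$$
z'=\frac{t+sv}{1+s\gamma},\qquad\text{and}\qquad t=z'+s(\gamma z'-v).
$$
Consequently every measurable readout has
$$
\mathcal E\ge\mathbb E\big[\operatorname{Var}(s\mid z')\,\big(\beta^2+|\gamma z'-v|^2\big)\big].
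$$

Given $s=\pm1$, the density of $z'$ is $\varphi_\pm^2$, where $\varphi_\pm(z')=(1\pm\gamma)^{k/2}\varphi((1\pm\gamma)z'\mp v)$. Therefore
$$
\mathbb E[1-\operatorname{Var}(s\mid z')]=\int\frac{(\varphi_+^2-\varphi_-^2)^2}{2(\varphi_+^2+\varphi_-^2)}\le\int(\varphi_+-\varphi_-)^2\le C\eta^2.
$$
We also have $|\gamma z'-v|^2\le C\eta^2$ almost surely. Since $t$ is not constant, the quadratic form $(v,\gamma)\mapsto\mathbb E|\gamma t-v|^2$ is positive definite. For small $\eta$ this gives
$$\mathbb E|\gamma z'-v|^2=\mathbb E|\gamma t-v|^2+O(\eta^3)\ge c\eta^2.$$
The constants $c,C>0$ depend only on $\varphi$. Combining the estimates,
$$
\mathcal E\ge\beta^2+c\eta^2-C\eta^2(\beta^2+C\eta^2).
$$
If $\beta^2\le c/(2C)$, this is at least $\beta^2$ for all small $\eta$. Since $\mathcal L=\mathcal E/2+\text{const}$, the candidate is a local minimum.

**(ii)** Again let $\mathcal X$ be a point. With $\bar y=\frac1n\sum_iy_i$, we have $z=z_0+\bar yv$, where $z_0\pm v=h(\pm1)$. Any $v\ne0$ makes the parity a function of $z$, so the infimum of the error is zero.

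Consider $h=0$ and a finite network $g$ with $g(0)=0$ and $\nabla^2g(0)\succ0$, which exists by Assumption 2. The squared error at this point is 1. At all nearby points, $G(t)=g(z_0+tv)$ satisfies $G''\ge c|v|^2$ and $|G^{(n)}|\le C|v|^n$ on $[-1,1]$.

By the fundamental theorem of calculus, $\mathbb E[G(\bar y)\,y_1\cdots y_j]$ equals $n^{-j}$ times an average of $G^{(j)}$. Apply this with $j=2$ and $j=n$. Since $\mathbb E\,G(\bar y)^2\ge\mathbb E[G(\bar y)y_1y_2]^2$, we get
$$
\mathbb E(\widehat y-y_\star)^2-1\ge c^2n^{-4}|v|^4-2Cn^{-n}|v|^n.
$$
For $n\ge5$ and small $v$, the right side is nonnegative. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** Let $\mathcal K$ be the set of centers of a minimal $\delta$-cover, and let $\rho=2L\delta$. Lemma 2.1 gives $\zeta\le1/n$. The $4\rho$-neighborhood of $S_x$ is a union of at most $\mathcal N(\delta)$ balls, so we may take $R=8L\delta\,\mathcal N(\delta)^{1/m}$ in (3). ∎

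**Proof of Corollary 4.2.** In (i) and (ii), coupling the inputs and the noise gives $W_1(P_f,P_{f'})\le\|f-f'\|_{L^2}$.

(i) Apply Lemma A.2 to an orthonormal basis of the span of the features. Then $\mathcal E(\Phi)\le k/n$ and $\|\Phi\|\le k$. The regression functions lie in the unit ball of this span, so $\mathcal N(\delta)\le(3/\delta)^k$. Take $\delta=\sqrt{\log n/n}$ in Theorem 4.1.

(ii) Bounded 1-Lipschitz functions on $[0,1]^k$ have metric entropy $O_k(\delta^{-k})$ in the supremum norm (Kolmogorov and Tikhomirov, 1959). For $\delta=\max\{m^{-1/k},\sqrt{\log n/n}\}$ this gives $\mathcal N(\delta)^{1/m}=O_k(1)$. Partition the cube into $J\le(2/b)^k$ cells of side at most $b\le1$. Apply Lemma A.2 to the normalized indicators of those preimages under $f^\circ$ that have positive measure. Then $\mathcal E(\Phi)\le kb^2+J/n$ and $\|\Phi\|\le J$. Theorem 4.1 gives $\mathcal E\lesssim b^2+b^{-k}\delta$, and we choose $b=\delta^{1/(k+2)}$.

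(iii) Let $\mathcal K$ be the finite set of all empirical laws of $n$ tokens. Then $\zeta=0$, and $R\to0$ as $\rho\to0$. Apply (3) and Lemma A.2 with a full basis of $L^2(\mathcal D_X)$. ∎

**Proof of Proposition 4.3.** The constants $\Lambda,B,L$ and the bound on the form $Q$ are uniform over the family.

First choose a smoother with continuous factors and small bias, using Lemma A.2. Next choose $\mathcal K$ and $\rho$ as in Appendix B.3, so that $R$ and $1-\mathcal D_T(\mathcal K)$ are small. Once $L\sqrt{\log n/n}\le\rho$, Lemma 2.1 gives $\zeta\le1-\mathcal D_T(\mathcal K)+1/n$. We can thus choose $n_0$ so that the right side of (7) is at most $-e^{-\Lambda}\epsilon/2$ whenever $n\ge n_0$ and $\mathcal E\ge\epsilon$.

The tails of the series in (7) are uniformly small. Hence one of a fixed finite set of indices has $Q(\phi_{ij},\psi_{ij})\le-4c$, where $c>0$ does not depend on the model or on $n$.

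As the model varies, the corresponding functions $\phi_{ij}$, $\psi_{ij}$ and $D_z\psi_{ij}$ are uniformly bounded and equicontinuous. This follows from Lemma B.1 and the $C^2$ bound on $g$. By the Arzelà–Ascoli theorem and Lemma A.1, there is a fixed finite list of pairs of finite networks, at least one of which has $Q\le-2c$ at each model with $\mathcal E\ge\epsilon$.

Place a small ball $O$ around each hidden weight $w$ occurring in this list. To imitate a value neuron $a\sigma_w$, add $a/\mu(O)$ to the output weight of every neuron whose hidden weight lies in $O$, where $\mu(O)$ is the fraction of such neurons. Do the same for the readout. If the balls are small enough, the resulting direction has $Q\le-c$. Its squared norm is at most $C/\gamma$. Normalizing proves the claim with $\lambda=c/C$. ∎

## D Proofs for Section 5

Regard $\vartheta$ as the value of $X$ at an extra point of unit mass. Write (4) as $\dot X=-G(X)$, where $G$ is the gradient of $\mathcal L$ for the inner product of $\mathsf H$.

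On bounded subsets of $\mathcal B$ the output weights are bounded. By Assumption 3, $G:\mathcal B\to\mathcal B$ is therefore $C^1$, with
$$DG(X)=M_X+K_X.$$
Here $M_X$ acts at each neuron by the $\theta$-Hessian of the functional derivative, and vanishes at the extra point. The term $K_X$ accounts for the change of $(h,g,\vartheta)$ and is an integral operator with bounded kernel. Both the multiplier and the kernel depend continuously on $X$ in the supremum norm. Thus $DG(X)$ extends to a bounded operator on $\mathsf H$ that is norm-continuous in $X$. It is self-adjoint, being the second derivative of $\mathcal L$.

**Step 1: unstable limits have a negative eigenvalue.** Let $X^\dagger$ be a limit that is not stable. Then $G(X^\dagger)=0$.

In either MLP, fix the $a$-part of the label. The map from the label $w$ to the hidden weight at $X^\dagger$ is the identity plus a bounded continuous map. By Brouwer's theorem it is surjective.

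The functional derivative has the form $a^\top\Psi(w)$, and the $a$-component of $G$ at a neuron with hidden weight $w$ is $\Psi(w)$. Surjectivity gives $\Psi\equiv0$. Hence $M_{X^\dagger}=0$, and $H=DG(X^\dagger)$ is compact.

Take finite networks with $Q(\phi,\psi)<0$. For each of their neurons $a\sigma_w$, choose a label whose hidden weight at $X^\dagger$ is $w$. Perturb the output weights near this label by $a$ times a nonnegative continuous bump of $\pi$-integral one. Such bumps exist because $\pi$ has full support. The networks are linear in the output weights, so as the bumps shrink, the resulting direction $Y$ satisfies $\langle Y,HY\rangle_{\mathsf H}\to Q(\phi,\psi)<0$.

Let $-\lambda<0$ be the least eigenvalue of $H$, and let $\Pi$ be its eigenprojection. By compactness, $H\succeq-\lambda'I$ on $\ker\Pi$ for some $0\le\lambda'<\lambda$.

**Step 2: a cone condition.** Choose a closed ball $\mathcal O\subset\mathcal B$ around $X^\dagger$ on which $\|DG-H\|_{\mathsf H\to\mathsf H}\le(\lambda-\lambda')/2$. With norms taken in $\mathsf H$, put
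$$\Xi(Y)=\|\Pi Y\|^2-\|Y-\Pi Y\|^2.$$
Suppose that two solutions stay in $\mathcal O$ for all $t\ge T$. By the mean value formula, their difference $Y_t$ satisfies
$$
\frac12\frac{\mathrm d}{\mathrm dt}\Xi(Y_t)\ge\lambda\|\Pi Y_t\|^2-\lambda'\|Y_t-\Pi Y_t\|^2-\frac{\lambda-\lambda'}2\|Y_t\|^2=\frac{\lambda+\lambda'}2\,\Xi(Y_t).
$$
Since $Y_t$ stays bounded, it follows that
$$\Xi(Y_T)\le0. \tag{8}$$

**Step 3: trapped initializations have probability zero.** Let $\mathcal A$ be the Borel set of initial states whose solutions exist for all time and lie in $\mathcal O$ for $t\ge T$. Fix $X_0\in\mathcal A$. The derivative of the flow at $X_0$ solves $\dot J_t=-DG(X_t)J_t$, so $J_T$ extends to an isomorphism of $\mathsf H$. Since the $Y_j$ have dense span, some finite rational combination $Y$ of them has $\Xi(J_TY)>0$.

The solutions started at $X_0+sY$ and at $X_0$ differ at time $T$ by $sJ_TY+o(s)$. By (8), $X_0+sY\notin\mathcal A$ for all small $s\ne0$.

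Thus $\mathcal A$ is a countable union of Borel sets
$$\mathcal A_Y=\{X_0\in\mathcal A:\Xi(J_TY)>0\},$$
and $\mathcal A_Y$ meets every line parallel to $Y$ in a discrete, hence countable, set. Condition on all the Gaussians $\gamma_j$ except the finitely many that occur in $Y$. Fubini's theorem shows that $\mathcal A_Y$ has probability zero, and so does $\mathcal A$.

**Step 4: a countable cover.** The initial state almost surely lies in a separable affine subspace of $\mathcal B$. The flow is continuous, so the set of limits of solutions starting in this subspace is separable. The unstable limits are therefore covered by the interiors of countably many balls $\mathcal O$ from Step 2. A solution converging to such a limit stays in one of these balls after some integer time $T$. By Step 3, this event has probability zero, which proves Theorem 5.1. ∎
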